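# Limiting repartitioning in Multi-Instance GPU hierarchies: tight worst-case bounds for moldable task scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multi-Instance GPU (MIG) can be repartitioned while a batch of tasks is running. Villarrubia, Costero, Igual and Olcoz showed experimentally that this shortens schedules. We determine how much it can be worth on arbitrary instance hierarchies with at most $m$ slices. Tasks are independent, non-preemptive and known in advance, their times do not increase with the instance size, and reconfiguration takes no time.

For every fixed $k\ge2$, allowing only $k$ successive partitions increases the optimal makespan by a worst-case factor of
$$(1+o(1))\,\frac{\log^{(k-1)}m}{\log^{(k)}m},$$
where $\log^{(j)}$ is the $j$-fold logarithm. The factor becomes bounded at a sharp threshold of $\log^*m$ partitions, and $O_\varepsilon(\log^*m)$ partitions bring it down to $1+\varepsilon$. If the number of partitions is unlimited but the GPU must be idle at each change, the worst-case factor is $(1+o(1))\ln\log^*m$.

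The upper bounds come from polynomial-time transformations of any given schedule. The matching examples use irregular hierarchies and tasks with Roofline speedups. For the NVIDIA A30, the exact factors with one to four partitions are $4$, $3/2$, $5/4$ and $1$.

## 1. Introduction

### 1.1. Context and motivation

MIG divides a GPU into isolated instances and allows the division to change over time. Villarrubia et al. [1] formulated the resulting moldable scheduling problem and proposed the FAR algorithm. When reconfiguration times are excluded, FAR has approximation factors $7/4$ on the A30 and $2$ on the A100/H100. It is designed for any GPU whose instances form a hierarchy and can be combined freely when they are disjoint.

FAR may repartition once for each internal node of the hierarchy, a number linear in the number of slices. At the other extreme, [1] evaluates schedulers that keep a fixed partition. This leaves two questions. How many partitions are needed to obtain the benefit of unrestricted reconfiguration? How much of that benefit depends on reconfiguring one part of the GPU while another is busy? The second question matters because some MIG software stacks require the whole device to be idle before any change [2, 3].

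### 1.2. MIG concepts and restrictions

A *hierarchy on at most $m$ slices* is a rooted tree $G$ with at most $m$ leaves. Its nodes are the *instances*. Each instance $v$ has a size $|v|\in\{1,\dots,m\}$, and no child is larger than its parent. Two instances are *nested* if one is an ancestor of the other. A *partition* is a set of instances no two of which are nested; it may leave slices unused.

The A30 is the complete binary tree with sizes $4,2,1$. The definition also covers the A100/H100 tree of [1], where a 3-slice instance that blocks a fourth slice is the only child of the 4-slice instance. Our lower bounds need no such anomaly. In them, each instance is a run of consecutive slices that its children divide exactly, and the leaves are single slices.

### 1.3. A motivating example

Consider an A30 with two tasks that need two slices each and last 2 and 1 seconds, and two one-slice tasks of 1 second. The batch finishes in 2 seconds if one half of the GPU runs the longest task while the other half is split after one second. If the GPU must be idle whenever it is repartitioned, 3 seconds are necessary. Section 6 shows that this is the worst case for the A30. On general hierarchies the loss is unbounded, but it grows extremely slowly.

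### 1.4. Contributions

We use the model of [1] with zero reconfiguration times, as the approximation analysis of that paper does. The first three results are worst cases over all hierarchies on at most $m$ slices, as $m\to\infty$.

- For every fixed $k\ge2$, the loss caused by using only $k$ partitions is $(1+o(1))\log^{(k-1)}m/\log^{(k)}m$. With one partition it is $m$. This is proved in Section 5.1.
- For every fixed $\delta\in(0,1)$, the loss is bounded with $(1+\delta)\log^*m$ partitions and unbounded with $(1-\delta)\log^*m$. A loss of $1+\varepsilon$ needs only $O_\varepsilon(\log^*m)$ partitions. This is proved in Section 5.2.
- The loss caused by emptying the GPU before each change is $(1+o(1))\ln\log^*m$. This is proved in Section 5.3.
- We compute all these losses exactly for the A30. We also show that two partitions give a constant loss on complete binary trees, so the general lower bounds do not extend to them. This is done in Section 6.

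The upper bounds can be applied to the output of FAR or of any other scheduler. The lower bounds hold for every scheduler, whatever its running time.

## 2. Scheduling problem

### 2.1. Specification and notation

**Input:** A hierarchy $G$ with instance set $V$ and root $r$, and tasks $T_1,\dots,T_n$. Task $T_i$ takes time $t_i(s)>0$ on an instance of size $s$, and $t_i$ is non-increasing. The work $s\,t_i(s)$ need not be monotone.

**Goal:** Give each task an instance and a begin time so as to minimize the makespan $\omega$, without preemption.

**Constraints:**

1. Tasks on equal or nested instances do not overlap in time.
2. *($k$ partitions.)* The interval $[0,\omega)$ can be cut into at most $k$ intervals, called *epochs*, so that the instances used during each epoch form a partition. A task may continue across a cut.
3. *(Draining.)* There is such a division into epochs, of any number, in which no task crosses a cut.

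Let $\omega^\star$ be the optimal makespan under constraint 1 alone. Let $\omega_k$ be the optimum under 1 and 2, and $\omega_{\rm dr}$ the optimum under 1 and 3. We study
$$R_k(G)=\sup\frac{\omega_k}{\omega^\star},\qquad D(G)=\sup\frac{\omega_{\rm dr}}{\omega^\star},$$
where the suprema range over all batches. Their suprema over hierarchies on at most $m$ slices are $R_k(m)$ and $D(m)$. Constraint 2 limits the number of moments at which the GPU is repartitioned. Many instances may be created at one such moment.

We write $\log$ for the base-2 logarithm, $\log^*m$ for the least $j$ with $\log^{(j)}m\le1$, and $H_d=\sum_{j=1}^d1/j$.

### 2.2. Loads and prefixes

For a vector $x\in\mathbb R^V$ and $X\subseteq V$, let $x(X)=\sum_{v\in X}x(v)$. Let $\pi_v$ be the path from $r$ to $v$, including both ends.

Given an assignment of tasks to instances, the tasks on $v$ form its *block*, and their total time is its *load* $p(v)$. The *height* of the assignment is $\|p\|=\max_v p(\pi_v)$. Its *nesting* is the largest number of instances with positive load on one path. Since at most $m$ paths cover the tree, every schedule satisfies
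$$\|p\|\le\omega,\qquad p(V)\le m\|p\|. \tag{1}$$
Conversely, starting the block of each $v$ at time $p(\pi_v)-p(v)$ gives makespan $\|p\|$.

We fix an order of $V$ by non-increasing size, with $r$ first. A *prefix* is a nonempty initial segment of this order. Moving a block to an earlier instance never lengthens it.

### 2.3. Related work

Static and dynamic MIG partitioning have been compared experimentally in [1, 2, 4], and the overhead of draining is discussed in [2, 3]. We know of no earlier worst-case analysis of constraints 2 and 3 for MIG hierarchies.

The trade-off between schedule length and number of configurations has been studied for crossbar switches [5, 6], where configurations are matchings. Draining with a fixed assignment is related to max-coloring [7]. Our problem differs from both because a task can move to any instance that is at least as large.

The closest techniques come from fire containment on trees. Chalermsook and Chuzhoy [8] proved a $\Theta(\log^*n)$ integrality gap for that problem. Our exponentially growing bands and our trees of tower size follow the pattern of such results. Lemma 1 adapts the count of "loose" vertices by Adjiashvili, Baggio and Zenklusen [9]. The geometric grouping in Lemma 2 is in the spirit of [9, 10], and the rule in Lemma 6(b) is the parking rule of Konheim and Weiss [11]. We prove every statement that we use.

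## 3. Compressing a schedule

The transformation has three phases. The first rounds the loads to select instances, the second moves the blocks onto those instances, and the third forms the epochs. For rational data and fixed accuracy parameters, each phase takes polynomial time. The only non-elementary step is finding a vertex of an explicitly given polytope.

### 3.1. Phase 1: Rounding the loads

**Lemma 1.** *Let $x\in\mathbb R_{\ge0}^V$, and let $\mathcal P$ be a family of at most $L$ subsets of $V$. There is $y\in\mathbb Z_{\ge0}^V$ such that $y(\pi_v)\le\lceil x(\pi_v)\rceil$ for all $v$, and $y(P)\ge x(P)-L$ for all $P\in\mathcal P$.*

*Proof.* The polytope
$$Q=\{z\ge0:\ z(\pi_v)\le\lceil x(\pi_v)\rceil\ \ \forall v\in V,\quad z(P)=x(P)\ \ \forall P\in\mathcal P\}$$
is bounded and contains $x$. Let $z$ be a vertex of $Q$, and put $Z_v=z(\pi_v)$. Call $v$ *loose* if $z(v)>0$ and $Z_v$ is not an integer.

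We claim that at most $L$ nodes are loose. For a loose $v$, let $C_v$ be the set of nodes $u$ for which $v$ is the deepest node of $\pi_u$ in the support of $z$. These sets are nonempty and disjoint, and $Z_u=Z_v$ for $u\in C_v$. Define $\Delta_v$ to be $+1$ at $v$, $-1$ at each support node whose nearest proper ancestor in the support is $v$, and $0$ elsewhere. Then $\Delta_v(\pi_u)$ equals $1$ for $u\in C_v$ and $0$ otherwise.

The vectors $\Delta_v$ are therefore linearly independent. They change only positive coordinates of $z$ and non-integral path sums, so they affect no tight inequality. If there were more than $L$ of them, some nonzero combination $\Delta$ would satisfy $\Delta(P)=0$ for all $P\in\mathcal P$. Then $z\pm\eta\Delta\in Q$ for small $\eta>0$, which is impossible at a vertex. This proves the claim.

Set $y(v)=\lfloor Z_v\rfloor-\lfloor Z_v-z(v)\rfloor\ge0$. The sum along a path telescopes, so $y(\pi_v)=\lfloor Z_v\rfloor\le\lceil x(\pi_v)\rceil$. We have $y(v)\ge z(v)$ if $v$ is not loose, and $y(v)>z(v)-1$ in any case. Hence $y(P)\ge z(P)-L=x(P)-L$. ∎

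Logarithmically many sets are enough to control all prefixes.

**Lemma 2.** *Let $x\ge0$ with $x(V)\le M$, where $M>1$. Let $q>1$ and $L=\lceil\log_qM\rceil$. There is $y\in\mathbb Z_{\ge0}^V$ such that $y(\pi_v)\le\lceil x(\pi_v)\rceil$ for all $v$, and*
$$q\,y(P)\ge x(P)-(L+1)\quad\text{for every prefix }P.$$

*Proof.* For $i=0,\dots,L-1$, let $P_i$ be the shortest prefix with $x(P_i)\ge L+q^i$, if one exists. Apply Lemma 1 to these sets.

If $x(P)<L+1$, there is nothing to prove. Otherwise $q^i\le x(P)-L<q^{i+1}$ for some $0\le i<L$. Then $P\supseteq P_i$, so $y(P)\ge q^i$ and $q\,y(P)>x(P)-L$. ∎

To remove the additive error we work in bands. Lay intervals of lengths $x(v)$ consecutively on the line, starting at $0$ and following the order of $V$. For $0\le a\le b$, let $x^{[a,b]}(v)$ be the length of the part of the interval of $v$ that lies in $[a,b]$. For every prefix $P$,
$$x^{[a,b]}(P)=\min(x(P),b)-\min(x(P),a).$$

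**Lemma 3.** *For each $\varepsilon\in(0,1]$ there is an integer $c_\varepsilon$ with the following property. If $x\ge0$ and $x(V)\le M$, where $M\ge1$, then there is $y\in\mathbb Z_{\ge0}^V$ such that*
$$y(\pi_v)\le x(\pi_v)+\log^*M+c_\varepsilon,\qquad (1+\varepsilon)\,y(P)\ge x(P)$$
*for every instance $v$ and every prefix $P$.*

*Proof.* Put $q=1+\varepsilon/2$ and $\eta=\varepsilon/8$, so that $q/(1-2\eta)\le1+\varepsilon$. Let
$$f(t)=\frac{\lceil\log_qt\rceil+1}{\eta},\qquad a=\frac{2+1/\log q}{\eta},\qquad c_\varepsilon=\lceil4a^2\rceil.$$
For $t>c_\varepsilon$ we have $f(t)\le a\log t\le t/2$. Define $M_0=M$ and $M_{j+1}=f(M_j)$, stopping at the first index $J$ with $M_J\le c_\varepsilon$.

We show by induction that $M_j\le2a\log^{(j)}M$ for $j\le J$. This is clear for $j=0$. If it holds for some $j<J$, then $u=\log^{(j)}M$ exceeds $2a$, because $M_j>4a^2$. Hence $M_{j+1}\le a\log(2au)\le2a\log u$. The same argument shows that $\log^{(j)}M>1$ for all $j<J$, so $J\le\log^*M$.

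For $j<J$, apply Lemma 2 to the band $x_j=x^{[M_{j+1},M_j]}$, whose total is at most $M_j$. We obtain $y_j$ with
$$y_j(\pi_v)\le x_j(\pi_v)+1,\qquad q\,y_j(P)\ge x_j(P)-\eta M_{j+1}.$$
Let $y$ be $\sum_{j<J}y_j$ with $c_\varepsilon$ added at the root. The bound on paths follows from $\sum_jx_j\le x$.

Now fix a prefix $P$. The addition at the root covers the band $[0,M_J]$. A band with $M_{j+1}\ge x(P)$ has $x_j(P)=0$ and causes no error. For the other bands, the numbers $M_{j+1}$ are below $x(P)$ and at least halve at each step, so the errors total at most $2\eta\,x(P)$. Thus $q\,y(P)\ge(1-2\eta)\,x(P)$. ∎

### 3.2. Phase 2: Moving the blocks

A *bin* is an instance together with a positive capacity. An instance may carry several bins.

**Lemma 4.** *Consider some of the blocks, each of length at most $\theta$. Suppose that for every prefix $P$, the total capacity of the bins in $P$ is at least the total length of these blocks in $P$. Then each of them can be moved to a bin on an instance at least as large as its own, so that a bin of capacity $c$ receives load at most $c+\theta$.*

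*Proof.* Lay the blocks on the line as consecutive half-open intervals, starting at $0$ and following the order of $V$. Do the same with the bins. Send each block to the bin that contains its left endpoint.

If $P$ is the prefix ending at $v$, the block of $v$ starts before the bins of $P$ end, so it goes to an instance of $P$. The blocks sent to a bin $[a,a+c)$ lie within $[a,a+c+\theta)$, and none gets longer when moved. ∎

**Lemma 5.** *Let $\varepsilon\in(0,1]$, $m\ge4$ and $N=\log^*m+1+c_\varepsilon$. For every integer $1\le h\le m$, an assignment of height at most $1$ can be transformed into one with*
$$\text{height}\le(1+2\varepsilon)(1+N/h),\qquad \text{nesting}\le h/\varepsilon+N.$$

*Proof.* Write $p=p_{\rm long}+p_{\rm short}$, where a block is long if its length exceeds $\varepsilon/h$. Long blocks stay where they are.

By (1), the vector $x=h\,p_{\rm short}$ has total at most $m^2\le2^m$. Lemma 3 gives $y$ with $y(\pi_v)\le h\,p_{\rm short}(\pi_v)+N$. Open a bin of capacity $(1+\varepsilon)y(v)/h$ on each $v$ with $y(v)\ge1$. By Lemma 4, the short blocks can be moved so that each $v$ receives at most $(1+2\varepsilon)y(v)/h$ from them.

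The new load on a path $\pi$ is at most
$$p_{\rm long}(\pi)+(1+2\varepsilon)\big(p_{\rm short}(\pi)+N/h\big).$$
The number of used instances on $\pi$ is at most $(h/\varepsilon)\,p_{\rm long}(\pi)+y(\pi)$. Both bounds now follow from $p(\pi)\le1$. ∎

### 3.3. Phase 3: Forming the epochs

**Lemma 6.** *Let an assignment have height at most $W$ and nesting at most $d$, where $d$ is a positive integer.*

*(a) For every integer $b\ge1$, it has a schedule with at most $b+d$ epochs and makespan at most $W(1+d/b)$.*

*(b) It has a drained schedule with makespan at most $WH_d$.*

*Proof.* (a) Use epochs of length $W/b$. Give each instance $v$ the $\lceil b\,p(v)/W\rceil$ consecutive epochs that follow those of its proper ancestors. Each path needs at most $b+d$ epochs.

(b) Use $d$ epochs, where epoch $j$ has length $W/j$. Visit the used instances from the root downwards. Give each one the shortest epoch that can hold its block and has not been taken by one of its ancestors.

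Suppose that this fails at $v$. Since $v$ has at most $d-1$ used proper ancestors, there is a least index $j\le d$ that none of them has taken. The failure implies $p(v)>W/j$. The $j-1$ ancestors that took epochs $1,\dots,j-1$ also found epoch $j$ free and passed it over, so their loads exceed $W/j$ too. Then $p(\pi_v)>W$, a contradiction. ∎

## 4. Hard hierarchies

### 4.1. Construction

Fix integers $d\ge2$, $K\ge3$ and $2\le g\le K$. We first build a *skeleton* tree whose leaves all have depth $d$. Its internal nodes are numbered $u_1=r,u_2,\dots$ in breadth-first order as they are created. The root has $g$ children, and $u_i$ has $K^i$ children for $i\ge2$.

Let the *family* $F_i$ be the set of children of $u_i$, and put $F_0=\{r\}$. Then
$$|F_0|+\dots+|F_i|\le2K^i. \tag{2}$$

Let $\nu_j$ be the number of skeleton nodes of depth at most $j$. Put $e_j=1+\nu_j+\dots+\nu_{d-1}$ for $j<d$, and $e_d=1$. The root gets size $\sigma_0=K^{e_0}$. If $u_i$ has depth $j$, each of its children gets size $\sigma_i=K^{e_j-i}$.

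In that case $1\le i\le\nu_j$, so $K^{e_{j+1}}\le\sigma_i<K^{e_j}$. This has two consequences:

- A node of depth $j$ has size at least $K^{e_j}$, while its children have total size at most $K^{e_j}$. They fit inside it as disjoint runs of slices.
- The sizes $\sigma_0,\sigma_1,\dots$ are strictly decreasing powers of $K$, all at least $K$.

Finally, every slice of a skeleton node that lies in none of its skeleton children becomes a child of size $1$. Call the resulting hierarchy $G(g,K,d)$. Every instance outside $F_0\cup\dots\cup F_i$ has size at most $\sigma_i/K$.

**Lemma 7.** *If $(g+3)\log K\le\log^{(d-1)}m$, then $G(g,K,d)$ has at most $m$ slices.*

*Proof.* Put $a_j=1+\nu_0+\dots+\nu_j$. Then $a_1=g+3$, and the number of slices is $K^{a_{d-1}}$. For $1\le j<d-1$, inequality (2) gives
$$a_{j+1}\le a_j+2K^{\nu_j}\le3K^{a_j-2}\le K^{a_j-1}.$$
Hence $a_{j+1}\log K\le2^{a_j\log K}$. By induction, $a_j\log K\le\log^{(d-j)}m$ for $1\le j\le d-1$. The case $j=d-1$ is the claim. ∎

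### 4.2. Tasks

Choose a weight $w_i\ge0$ for each family. If $w_i>0$, create $|F_i|$ tasks of *type $i$*, with time
$$t(s)=w_i\max(1,\sigma_i/s).$$
These are Roofline tasks: they scale linearly up to $\sigma_i$ slices and no further. In particular, their work is non-decreasing. Placing one task of type $i$ on each node of $F_i$ shows that $\omega^\star$ is at most the largest total weight along a path.

**Lemma 8.** *Let $\gamma_1=g$, and $\gamma_i=K/2$ for $i\ne1$. In any schedule with makespan less than $\gamma_iw_i$, some task of type $i$ runs on an instance of $F_i$.*

*Proof.* Outside $F_0\cup\dots\cup F_i$, a task of type $i$ takes at least $Kw_i\ge\gamma_iw_i$, so none runs there. This settles $i=0$.

Let $i\ge1$, and suppose that all tasks of type $i$ run in $F_0\cup\dots\cup F_{i-1}$. If $i=1$, the root runs $g$ of them. If $i\ge2$, then by (2) some instance runs at least $K^i/(2K^{i-1})=K/2$ of them. In both cases the makespan is at least $\gamma_iw_i$, a contradiction. ∎

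## 5. Worst-case factors

In the three theorems below, the upper bounds hold for all tasks with non-increasing times, and the lower bounds already hold for Roofline tasks. To prove an upper bound, we start from any schedule and scale its makespan to $1$.

### 5.1. Factor of a fixed number of partitions

First, $R_1(m)=m$. By (1), running every task on the root loses at most a factor $m$. Conversely, let the root have $m$ children of size $1$. Take $m$ tasks that last $1$ on any instance, and one task that lasts $\eta$ on the root and $m$ elsewhere. Then $\omega_1\ge m$ and $\omega^\star\le1+\eta$, with $\eta$ arbitrarily small.

**Theorem 1.** *For every fixed $k\ge2$, as $m\to\infty$,*
$$R_k(m)=(1+o(1))\,\frac{\log^{(k-1)}m}{\log^{(k)}m}.$$
*The upper bound is attained by drained schedules with $k$ epochs.*

*Proof.* Write $U=\log^{(k-1)}m$.

**Upper bound.** Choose $q_1,\dots,q_{k-1}>1$. Put $M_0=m$ and $M_j=\lceil\log_{q_j}M_{j-1}\rceil+1$. For $j=1,\dots,k-1$, apply Lemma 2 with base $q_j$ to $p^{[0,M_{j-1}]}$. All path sums of this vector are at most $1$, so the result is the indicator vector of a partition $A_j$. For every prefix $P$,
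$$q_j\,|A_j\cap P|\ge\min(p(P),M_{j-1})-\min(p(P),M_j).$$
This is Lemma 2 when $p(P)\ge M_j$. Otherwise the right side is not positive. Summing over $j$ and using $p(P)\le m$ gives
$$p(P)\le M_{k-1}+\sum_{j=1}^{k-1}q_j\,|A_j\cap P|.$$

For each $j$, open a bin of capacity $q_j$ on every instance of $A_j$. Also open a bin of capacity $M_{k-1}$ on the root. Apply Lemma 4 with $\theta=1$, and run the root bin and then $A_1,\dots,A_{k-1}$ in separate epochs. The schedule is drained, and its makespan is at most
$$M_{k-1}+q_1+\dots+q_{k-1}+k.$$

Take $q_1=\dots=q_{k-2}=2$ and $q_{k-1}=\lceil U/(\log U)^2\rceil$. Then $\log M_{k-2}=U+o(1)$ and $\log q_{k-1}=(1-o(1))\log U$. Hence $M_{k-1}=(1+o(1))\,U/\log U$, and all other terms are $o(U/\log U)$.

**Lower bound.** Put $K=\lceil2U\rceil$ and $g=\lfloor U/\log K\rfloor-3$. For large $U$ the hierarchy $G(g,K,k)$ is defined, and by Lemma 7 it has at most $m$ slices. Set $w_1=1$ and $w_i=1/\log U$ for $i\ne1$. Then $\omega^\star\le1+k/\log U$, and $\gamma_iw_i\ge g$ for every $i$.

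By Lemma 8, a schedule with makespan below $g$ uses an instance of every family. It therefore uses the root, a child of the root, a child of that child, and so on down to depth $k$. These $k+1$ instances are pairwise nested, so they require $k+1$ different partitions. Consequently
$$R_k(m)\ge\frac{\lfloor U/\log\lceil2U\rceil\rfloor-3}{1+k/\log U}. \tag{3}$$
For fixed $k$, the right side is $(1-o(1))\,U/\log U$. ∎

Inequality (3) does not require $k$ to be fixed. It holds whenever $k\ge2$ and $U$ exceeds an absolute constant.

### 5.2. Factor of a growing number of partitions

**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1)$.*

*(a) If $1\le k\le(1-\delta)\log^*m$, then $R_k(m)\to\infty$ as $m\to\infty$.*

*(b) If $k\ge(1+\delta)\log^*m$, then $R_k(m)\le90/\delta^2$ for all sufficiently large $m$.*

*(c) $R_k(m)\le1+\varepsilon$ for some $k=O_\varepsilon(\log^*m)$.*

*Proof.* Put $\ell=\log^*m$. Since $R_k(m)$ is non-decreasing in $m$, we may assume throughout that $m$ is large in terms of $\delta$ and $\varepsilon$.

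(a) As $R_k(m)$ is non-increasing in $k$, it suffices to take $k=\lfloor(1-\delta)\ell\rfloor$. Then $U=\log^{(k-1)}m$ satisfies $\log^*U=\ell-k+1>\delta\ell$. Hence $U\to\infty$, and $\log U\ge k$ for large $m$. The claim follows from (3).

(b) Apply Lemma 5 with accuracy parameter $1$ and $h=\lceil\delta\ell/3\rceil$, so that $N=\ell+O(1)$. Then apply Lemma 6(a) with $b=h$ and $d=h+N$. For large $m$, the number of epochs is at most $2h+N\le(1+\delta)\ell$, and $N/h\le4/\delta$. The makespan is at most
$$3(1+N/h)(2+N/h)\le90/\delta^2.$$

(c) Lemma 5 with $h=\lceil N/\varepsilon\rceil$ gives an assignment with
$$\text{height}\le(1+2\varepsilon)(1+\varepsilon),\qquad\text{nesting}\le d=O_\varepsilon(\ell). \tag{4}$$
Lemma 6(a) with $b=\lceil d/\varepsilon\rceil$ gives $O_\varepsilon(\ell)$ epochs and makespan at most $(1+2\varepsilon)(1+\varepsilon)^2$. Rescaling $\varepsilon$ completes the proof. ∎

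### 5.3. Factor of draining

**Theorem 3.** *As $m\to\infty$, $D(m)=(1+o(1))\ln\log^*m$.*

*Proof.* Again put $\ell=\log^*m$.

**Upper bound.** Apply Lemma 6(b) to the assignment in (4). For every fixed $\varepsilon\in(0,1)$, this gives
$$D(m)\le(1+2\varepsilon)(1+\varepsilon)\big(\ln\ell+O_\varepsilon(1)\big).$$
Thus $\limsup D(m)/\ln\ell\le1$.

**Lower bound.** Take $g=\lfloor\ell/2\rfloor$, $K=2g^2$ and the hierarchy $G(g,K,g+1)$. Since $\log^*(\log^{(g)}m)\ge g$, the condition of Lemma 7 holds for large $m$.

Let $v_1,\dots,v_g$ be the members of $F_1$. Give weight $1/j$ to every family below $v_j$ whose depth is between $2$ and $j+1$, and weight $0$ to all other families. No path has weight above $1$, so $\omega^\star\le1$.

Consider a drained schedule. We show that its makespan is at least $H_g$. Since $H_g\le g$, we may assume that the makespan is below $g$. Every family of positive weight has $\gamma_iw_i\ge g$, so Lemma 8 applies to all of them.

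Descending from $v_j$, we find $j$ pairwise nested instances, each running a task of length $1/j$. These tasks lie in $j$ different epochs, and each is contained in its epoch. Hence the $j$-th longest epoch has length at least $1/j$, for every $j\le g$. The makespan is therefore at least $H_g\ge\ln(\ell/2)$. ∎

## 6. Regular hierarchies

### 6.1. Factors of NVIDIA A30

**Proposition 4.** *On the A30, for tasks with non-increasing times, $R_1=4$, $R_2=D=3/2$, $R_3=5/4$, and $R_k=1$ for $k\ge4$.*

*Proof.* The argument for $R_1(m)$ applies to this tree and gives $R_1=4$.

**Upper bounds.** Run the root block in its own epoch, and scale the remaining assignment to height $1$. Let $a\ge b$ be the loads of the two halves. The four leaf blocks then have lengths at most $1-a$, $1-a$, $1-b$ and $1-b$. The table lists ways to run these six blocks. Epoch counts include the root epoch.

| Arrangement | Epochs | Added time, at most |
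|---|---|---|
| Move both half blocks to the root, then use four single slices | 2 | $1+a$ |
| Keep both halves unsplit | 2 | $2-b$ |
| Run both half blocks on one half, and one leaf block from each half on each other slice | 2 | $1+\lvert a+b-1\rvert$ |
| Move block $b$ to the root and keep its half split; split the other half at time $a$ | 3 | $1+b$ |
| Keep the half with load $a$ unsplit; split the other at time $b$ | 3 | $2-a$ |
| Split both halves at time $a$ | 3 | $1+a-b$ |
| Split each half when its block ends | 4 | $1$ |

If $a\le1/2$ or $b\ge1/2$, one of the first two rows gives at most $3/2$. Otherwise the third row does. All three are drained, so $R_2,D\le3/2$.

If the three rows with three epochs all exceed $5/4$, then $b>1/4$, $a<3/4$ and $a-b>1/4$. These imply $3/4<a+b<5/4$, so the third row is below $5/4$. Hence $R_3\le5/4$. The last row gives $R_4=1$.

**Lower bounds.** Let $(s,t)$ denote a task that takes time $t$ on at least $s$ slices and time $100$ on fewer. Each batch below also contains a task $(4,\eta)$, with $\eta\to0$. This forces an epoch that uses only the root.

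The batch $(2,2),(2,1),(1,1),(1,1)$ has $\omega^\star\le2+\eta$. Suppose that a drained schedule has makespan below $3$. Delete the $\eta$-task and shrink each epoch to its largest load, which is an integer. What remains is a single epoch of length $2$. The minimum work is $8$, so each task uses exactly its required size. The partition then has sizes $2,1,1$, and its half has load $3$, a contradiction. Thus $D\ge3/2$.

If a schedule has two epochs and one of them uses only the root, a task can cross the cut only when both use only the root. Such a schedule is always drained, so also $R_2\ge3/2$.

The batch $(2,3),(2,2),(1,2),(1,2),(1,1),(1,1)$ has $\omega^\star\le4+\eta$. Suppose that a schedule has makespan below $5$. Delete the $\eta$-task and round all begin times down. The tasks now running in a unit slot $[i,i+1)$ are those that originally ran just before time $i+1$. The new schedule is therefore feasible, with makespan at most $4$.

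The minimum work is $16$, so no slice is idle and every task uses exactly its required size. The two 2-slice tasks lie on different halves. The half running $(2,3)$ is split or merged at time $1$ or $3$. The other half must run both tasks $(1,2)$, so it is split or merged at time $2$. The original schedule thus has at least three epochs besides the root epoch. Hence $R_3\ge5/4$. ∎

### 6.2. NVIDIA A100/H100 and complete binary trees

On the A100/H100, move the block of the blocking 3-slice instance to its parent. This does not increase the height. Run the root block in its own epoch. The remaining assignment has nesting at most $3$, so Lemma 6(b) gives $D\le H_3=11/6$.

On the complete binary tree with $m=2^h$ single-slice leaves, two drained epochs lose at most a factor $5$. To see this, scale the height to $1$ and let $\Lambda_j$ be the total load on instances of size $2^j$. Then $\sum_j2^j\Lambda_j\le m$. The blocks of sizes $m$ and $m/2$ run on the root in time at most $2$.

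For each size $2^j\le m/4$, open $\lceil\Lambda_j/2\rceil$ instances of that size. Together they need at most $m/2+m/2$ slices. Placed from left to right in decreasing size, they form a partition. Fill each with blocks of its own size until its load reaches $2$ or no such block remains. This places every block and leaves all loads at most $3$.

## 7. Conclusions

We have determined the worst-case value of repartitioning on arbitrary MIG hierarchies, including the leading constants, for offline batches with zero reconfiguration time. Any schedule can be compressed to $O_\varepsilon(\log^*m)$ partitions at a cost of $1+\varepsilon$, and no scheduler can guarantee a constant factor on all hierarchies with $(1-\delta)\log^*m$ partitions. Reconfiguring part of a busy GPU is worth a factor of $(1+o(1))\ln\log^*m$ in the worst case.

The asymptotic lower bounds describe the general hierarchical model. For existing devices the losses are constants, which we found exactly for the A30; the full set of values for the A100/H100 remains open. It also remains to determine the trade-off when each creation and destruction of an instance takes time.
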